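# The Price of Anarchy of Fragmented Obedient Equilibria with Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case cost of fragmented obedient equilibria (FOE), in which competing mediators route fixed populations subject to approximate user obedience. All users share one origin, destination, route set, and tolerance. Latencies are polynomials of degree at most $d$ with nonnegative coefficients. If no mediator serves more than a fraction $\sigma$ of demand, the logarithm of the price of anarchy, taken over all tolerances, is $\Theta(\ln(d+1)+d\ln(1+\sigma d))$. Below a threshold share of order $(\ln d)/d^2$, the price of anarchy equals that of selfish routing exactly, and this order is best possible. For affine latencies it is exactly $4/3$ whenever $\sigma\le3/4$. With two equal mediators, the price of anarchy is $O(d/\ln d)$ at zero tolerance and at unlimited tolerance. At intermediate tolerances, their worst equilibrium in deterministic policies costs $d^{d/3+o(d)}$ times the optimum. For randomized equilibria, the constant in this exponent lies between $1/3$ and $1/2$. The exponential lower bounds use route sets that omit some paths of the network.

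## 1 Introduction

### 1.1 Motivation

Suppose a city's drivers are divided among a few navigation platforms. Each platform minimizes its own users' travel time, and each driver accepts a recommendation unless another route promises a large enough saving. If drivers accept no loss, the platforms are powerless and routing is selfish. If drivers accept any loss, platforms of equal size do at least as well as selfish routing. The city does not know where between these extremes its drivers lie. Can it still rely on the familiar guarantee for selfish routing, and how does the answer depend on the size of the platforms?

Wang and Anastasopoulos (2026) introduced the fragmented obedient equilibrium to describe this interaction. In their Braess example with equal populations, computed costs fall as the tolerance increases. They leave open how costs depend on the tolerance and the number of mediators in general. We study the worst-case form of this question for polynomial latencies.

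### 1.2 Related work

Selfish routing supplies the benchmark. Its price of anarchy is $4/3$ for affine latencies (Roughgarden and Tardos, 2002) and $\Theta(d/\ln d)$ for degree $d$ (Roughgarden, 2003). We use the edgewise inequality behind these bounds in the form given by Correa et al. (2008). Bounds for approximate Wardrop equilibria deteriorate as the tolerance grows (Christodoulou et al., 2011; Cheng and Jiang, 2026). Ours are uniform in the tolerance because they also use mediator optimality.

Unlimited tolerance gives atomic splittable routing. With player-specific routes, its price of anarchy is $3/2$ for affine latencies and $((1+\sqrt{d+1})/2)^{d+1}$ for large $d$ (Cominetti et al., 2009; Harks, 2011; Roughgarden and Schoppmann, 2015). For a common origin and destination, Cominetti et al. (2009) give bounds in terms of market concentration and show that equal players do no worse than selfish users. Roman and Turrini (2021) study competing planners with full control of their traffic. These analyses use deviations that obedience may forbid.

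Small players often restore the nonatomic bound in the limit (Feldman et al., 2016). An exact threshold is known for affine congestion games with random participation (Cominetti et al., 2019). We find such a threshold in the mediators' market shares.

Competition among principals who face incentive constraints goes back to Myerson (1982). One of our arguments reads the multipliers of obedience constraints as a plan for reassigning users, an idea taken from dual reduction (Myerson, 1997).

### 1.3 Contributions

All results concern a common route set and polynomial latencies with nonnegative coefficients.

First, we give bounds on market shares under which every FOE, randomized or not and at any tolerance, meets the exact selfish-routing guarantee. Shares of at most $3/4$ suffice for affine latencies, and shares of at most $1/5$ suffice for latencies $aw^4+b$.

Second, we determine the logarithm of the price of anarchy up to absolute constants, for every degree and every bound on shares. The lower bounds use equal populations, for which both extreme tolerances meet the selfish-routing guarantee. The additional inefficiency therefore comes from partial obedience.

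Third, we show that the price of anarchy of deterministic equilibria is $[\Theta(1+\sigma d)]^{d/3}$, where $\sigma$ bounds the shares. To our knowledge, no price-of-anarchy bound for FOE that is uniform in the tolerance was previously available.

## 2 Model

### 2.1 Network

Let $\mathcal R$ be a finite nonempty set of $O$–$D$ paths in a directed network. As in Wang and Anastasopoulos (2026), it need not contain every path. Edge $e$ has latency
$$c_e(w)=\sum_{j=0}^d a_{ej}w^j,\qquad a_{ej}\ge0,\quad d\ge1.$$
At edge loads $X$, route $r$ costs $C_r=\sum_{e\in r}c_e(X_e)$, and the social cost is $\sum_eX_ec_e(X_e)$.

Rescaling flows preserves this latency class, so we normalize total demand to one. We write $o$ for the edge loads of a social optimum and $S_{\mathrm{SO}}$ for its cost.

### 2.2 Mediators and Obedience

Mediator $k\in\{1,\dots,K\}$ serves a share $s_k>0$ of demand. Its policy is a probability distribution on the set $\mathcal F_k$ of route flows of mass $s_k$. Mediators sample their flows $f^{(k)}$ independently. Let $x^k$ be the edge loads of $f^{(k)}$, and let $X=\sum_kx^k$. The mediator's cost and the expected social cost are
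$$J_k=\mathbb E\sum_rf_r^{(k)}C_r,\qquad S=\sum_kJ_k.$$
Given a tolerance $\epsilon\ge0$, a policy is *obedient* against the rival policies if
$$\mathbb E\big[f_r^{(k)}(C_r-C_q-\epsilon)\big]\le0\qquad\text{for all }r,q\in\mathcal R.\tag{1}$$

**Definition 1 (Fragmented obedient equilibrium).** A policy profile is an FOE if each mediator's policy is obedient and minimizes $J_k$ among the policies obedient against its rivals. An FOE is *deterministic* if every policy in it is a point mass. Deviations may still be randomized.

Put $\gamma=\mathbb E\sum_eo_ec_e(X_e)$. Summing (1) over $r$, and then averaging $q$ over the optimal flow, gives
$$J_k\le s_k(\mathbb EC_q+\epsilon)\quad\text{for all }q,\qquad J_k\le s_k(\gamma+\epsilon).\tag{2}$$

### 2.3 Price of Anarchy

**Definition 2 (Price of anarchy).** For $\sigma\in(0,1]$, let $\operatorname{PoA}(d,\sigma)$ be the least $\rho$ such that $S\le\rho S_{\mathrm{SO}}$ at every FOE, for every tolerance and every instance with degree at most $d$ and all shares at most $\sigma$. Define $\operatorname{PoA}_{\det}(d,\sigma)$ in the same way using only deterministic FOE.

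Our upper bounds apply to every FOE and our lower bounds exhibit one, so no existence assumption is needed. The price of anarchy of selfish routing is
$$\rho_d=\frac1{1-\beta_d},\qquad \beta_j=\max_{0\le t\le1}(t-t^{j+1}).$$
Here $\beta_0=0$, and $\beta_j=j(j+1)^{-(j+1)/j}$ for $j>0$. We have $\rho_1=4/3$, $\rho_d\le d+1$, and $\rho_d=\Theta(d/\ln d)$ as $d\to\infty$.

**Proposition 1 (Extreme tolerances).** *Suppose the shares are equal. If $\epsilon=0$, or if $\epsilon$ is so large that every policy is obedient, then every FOE satisfies $S\le\rho_dS_{\mathrm{SO}}$.*

For deterministic flows, this follows from Roughgarden (2003) and Cominetti et al. (2009). Appendix A gives a short proof that allows randomization.

## 3 The Selfish-Routing Guarantee

A mediator can always recommend the flow that its users would choose selfishly against the rival policies. We call this its *Wardrop response*. Wang and Anastasopoulos (2026) use it to show that obedient policies exist.

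This response also does not increase the expected potential of Beckmann et al. (1956). It can therefore add congestion on high-degree edges only to the extent that it relieves other edges, and a small mediator can relieve little.

**Theorem 2 (Exact guarantee).** *Every FOE, at every tolerance, satisfies $S\le\rho_dS_{\mathrm{SO}}$ in each of the following cases:*

*(a) all shares are at most $\sigma_d:=\big(d+1+d^2/\ln(d+1)\big)^{-1}$;*

*(b) all latencies have the form $a_ew^d+b_e$, and all shares are at most $1/(d+1)$;*

*(c) $d=1$, and all shares are at most $3/4$.*

*In each case, the factor $\rho_d$ is attained for every admissible vector of shares.*

Part (c) uses a second deviation. A mediator whose users incur high costs must have tolerant users, and it can use that tolerance to improve on its Wardrop response.

**Proposition 3 (Arbitrary shares).** *For all $d$ and $\sigma$, we have $\operatorname{PoA}(d,\sigma)\le\rho_d(1+\sigma d)^d$. Moreover, $\operatorname{PoA}(1,1)\le3/2$.*

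The proofs appear in Appendix B.

## 4 Inefficiency at Intermediate Tolerances

We next show that the guarantee can fail by a large factor, even with equal populations.

**Theorem 4 (Inefficient equilibria).** *Let $d\ge1$ and let $K$ be even. For each bound below, there is an instance of degree at most $d$, with $K$ equal populations and a positive tolerance, that has a deterministic FOE satisfying it:*

*(a) $S/S_{\mathrm{SO}}\ge\exp\big(d\min\{1,d/K\}/20000\big)$;*

*(b) $S/S_{\mathrm{SO}}\ge\big(d/(512K)\big)^{(d+1)/3}$, provided $d\ge512K$.*

In the construction for (b), each mediator sends half its users along a long route that congests many edges. It sends the other half on detours that they only just accept. Relieving the congested edges would make shortcuts cheaper, and the detour users would stop obeying. Moving more users onto the shortcuts is also unprofitable, because the shortcuts cross edges that the rivals congest and the mediator's own users need. The rivals face the same problem.

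Take $K=2$ in (b). By Proposition 1, this equilibrium costs at least $d^{d/3-o(d)}$ times as much as any FOE of the same network at either extreme tolerance. The same comparison holds with the Wardrop flow. It also holds with optimal obedient pooling, since a single mediator can always recommend the Wardrop flow.

The constructions appear in Appendix C.

## 5 Growth of the Price of Anarchy

The preceding upper and lower bounds match on a logarithmic scale.

**Theorem 5 (Order of growth).** *With absolute constants, for all $d\ge1$ and $\sigma\in(0,1]$,*
$$\ln\operatorname{PoA}(d,\sigma)=\Theta\big(\ln(d+1)+d\ln(1+\sigma d)\big).$$
*As $d\to\infty$, the supremum of the shares $\sigma$ with $\operatorname{PoA}(d,\sigma)=\rho_d$ is $\Theta((\ln d)/d^2)$.*

The Wardrop response alone does not give the right constant in the exponent. To improve it, we derive a first-order inequality for obedient best responses. This inequality bounds both the mediator's cost and the total multiplier on its obedience constraints.

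**Theorem 6 (Exponent for deterministic equilibria).** *For all $d\ge1$ and $\sigma\in(0,1]$,*
$$\Big(\frac{\sigma d}{1536}\Big)^{(d+1)/3}\le\operatorname{PoA}_{\det}(d,\sigma)\le\max\{512,\,9\sigma d\}^{(d+2)/3}.$$
*Hence $\operatorname{PoA}_{\det}(d,\sigma)=[\Theta(1+\sigma d)]^{d/3}$. When randomized equilibria are included,*
$$\operatorname{PoA}(d,\sigma)\le\big(4+\sqrt{2\sigma d}\big)^{d+1}.$$

The supporting lemma and both proofs appear in Appendix D.

## 6 Discussion

For affine latencies and latencies $aw^4+b$, moderate limits on market share preserve the selfish-routing guarantee without any knowledge of the tolerance. For high-degree latencies, examining zero and unlimited tolerance can miss almost all of the possible inefficiency.

Two gaps remain. For fixed $\sigma$, we place the price of anarchy of randomized equilibria between $d^{d/3-o(d)}$ and $d^{d/2+o(d)}$, without determining the constant in the exponent. For affine latencies with $\sigma>3/4$, we place it between $4/3$ and $3/2$.

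The examples in Theorem 4 use restricted route sets, and their stated bounds exceed $\rho_d$ only at large degrees. They do not establish comparable losses at degree four or when every path is available.

## 7 Conclusion

For polynomial latencies and a common route set, we determined the logarithmic order of the price of anarchy of FOE and the order of the largest market share that preserves the selfish-routing bound. With affine latencies and shares at most $3/4$, the price of anarchy is exactly $4/3$. With two equal mediators, the worst deterministic equilibrium costs $d^{d/3+o(d)}$ times the optimum, although both extreme tolerances meet the selfish-routing bound.

## A Proof from the Model

Fix an FOE. For bounded random edge vectors $u,v$, define
$$g(u)=\mathbb E\sum_ec_e(X_e)u_e,\qquad\langle u,v\rangle=\mathbb E\sum_ec_e'(X_e)u_ev_e,\qquad\|u\|^2=\langle u,u\rangle.$$
Thus $g(x^k)=J_k$ and $g(o)=\gamma$. If mediator $k$ changes its loads to $x^k+tu$, the derivative of its cost at $t=0$ is
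$$g(u)+\langle x^k,u\rangle.\tag{3}$$
Maximizing $pw^j-\alpha p^{j+1}$ over $p$ shows that, for $p,w\ge0$, $j\ge1$, and $\alpha\ge1$,
$$pw^j\le\alpha p^{j+1}+\beta_j\alpha^{-1/j}w^{j+1}.\tag{4}$$

**Proof of Proposition 1.** Since $\beta_j$ increases with $j$, (4) gives $\gamma\le S_{\mathrm{SO}}+\beta_dS$. If $\epsilon=0$, then $S\le\gamma$ by (2), which proves the claim.

If every policy is obedient, then (3) is nonnegative for $u=o/K-x^k$. Summing over $k$ and using $\sum_k\|x^k\|^2\ge\|X\|^2/K$ gives
$$S\le\gamma+\langle X,o-X\rangle/K.$$
Convexity of $wc_e(w)$ gives $\langle X,o-X\rangle\le S_{\mathrm{SO}}-\gamma$. Hence $S\le(1-1/K)\gamma+S_{\mathrm{SO}}/K\le S_{\mathrm{SO}}+\beta_dS$. ∎

## B Proofs for the Selfish-Routing Guarantee

### B.1 Wardrop Responses

Let $\Phi(w)=\sum_e\int_0^{w_e}c_e$. Choose $y^k$ to minimize $\mathbb E\Phi(X-x^k+y)$ over the load vectors $y$ of flows in $\mathcal F_k$. Put $Y^k=X-x^k+y^k$, and let $\ell_k$ be the least expected route cost at $Y^k$.

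**Lemma 7 (Wardrop response).** *At an FOE,*
$$J_k\le s_k\ell_k=\mathbb E\sum_ey^k_ec_e(Y^k_e),\qquad\ell_k\le\mathbb E\sum_eo_ec_e(Y_e^k),\qquad\mathbb E\Phi(Y^k)\le\mathbb E\Phi(X).$$

**Proof.** By first-order optimality, every route used by the minimizing flow has expected cost $\ell_k$. This flow is therefore obedient and costs $s_k\ell_k$, which gives the first claim. The second compares a minimum with an average. For the third, condition on $x^k$ and use its independence from $X-x^k$. ∎

### B.2 Polynomial Latencies

Let $A_j(w)=\sum_ea_{ej}w_e^{j+1}$ and $S_j=\mathbb EA_j(X)$, so that $S=\sum_jS_j$.

**Lemma 8 (Cost by degree).** *Let $0\le\mu_0\le\dots\le\mu_d$ and $\alpha\ge1$ satisfy $pw^j\le\alpha p^{j+1}+\mu_jw^{j+1}$ for all $p,w\ge0$ and $j\le d$. At an FOE with shares at most $\sigma$,*
$$S\le\alpha S_{\mathrm{SO}}+\sum_j\Big[\mu_j+\sigma\big((d+1)\mu_d-(j+1)\mu_j\big)\Big]S_j.\tag{5}$$

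**Proof.** Put $\Delta_{kj}=\mathbb EA_j(Y^k)-S_j$ and $J_{kj}=\mathbb E\sum_ea_{ej}x^k_eX_e^j$. Lemma 7 gives
$$S\le\alpha S_{\mathrm{SO}}+\sum_j\mu_jS_j+\sum_ks_k\sum_j\mu_j\Delta_{kj},\qquad\sum_j\frac{\Delta_{kj}}{j+1}\le0.$$
Convexity of $A_j$ and $y^k\ge0$ give $\Delta_{kj}\ge-(j+1)J_{kj}$. Therefore
$$\sum_j\mu_j\Delta_{kj}\le\sum_j\Big(\mu_j-\frac{(d+1)\mu_d}{j+1}\Big)\Delta_{kj}\le\sum_j\big((d+1)\mu_d-(j+1)\mu_j\big)J_{kj},$$
because the coefficients in the middle sum are nonpositive. Now use $s_k\le\sigma$ and $\sum_kJ_{kj}=S_j$. ∎

**Proof of Theorem 2(a) and (b).** Take $\alpha=1$ and $\mu_j=\beta_j$. It suffices to show that the bracket in (5) is at most $\beta_d$ whenever $S_j>0$. In case (b), only $j=0$ and $j=d$ occur, and the brackets are $\sigma(d+1)\beta_d$ and $\beta_d$.

In case (a), the bracket equals $\psi(j)+\sigma(d+1)\beta_d$, where $\psi(t)=\beta_t(1-\sigma(t+1))$ is continuous on $[0,d]$. Differentiation gives $(\ln\beta_t)'=\ln(1+t)/t^2$. Thus $\psi'(t)\ge0$ exactly when
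$$\sigma\big(t+1+t^2/\ln(1+t)\big)\le1.$$
The left side increases with $t$, so this holds on $(0,d]$ when $\sigma\le\sigma_d$. The bracket is then largest at $j=d$, where it equals $\beta_d$. ∎

**Proof of tightness in Theorem 2.** Take two parallel edges with latencies $w^d$ and $1$, and set $\epsilon=0$. Let all mediators use the first edge. If one deviates by putting mass $f_2$ on the second, obedience requires $\mathbb E[f_2(1-(1-f_2)^d)]\le0$, so $f_2=0$ almost surely. The profile is therefore an FOE, with $S=1$ and $S_{\mathrm{SO}}=1-\beta_d$. ∎

**Proof of the first bound in Proposition 3.** By (4), Lemma 8 applies with $\alpha=(1+\sigma d)^d$ and $\mu_j=\beta_d/(1+\sigma d)$ for every $j$. Every bracket in (5) is then at most $\beta_d$. ∎

### B.3 Affine Latencies

Let $c_e(w)=a_ew+b_e$. In this subsection, $x^k$, $X$, and $Y^k$ denote mean loads, so $\langle u,v\rangle=\sum_ea_eu_ev_e$. Write $b(u)=\sum_eb_eu_e$ and $B=b(o)$. Independence and nonnegativity of variances give
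$$J_k\ge\langle X,x^k\rangle+b(x^k),\qquad S\ge\|X\|^2+b(X).\tag{6}$$
Set $z=o-X/2$ and $\Gamma_k=J_k-s_k\gamma$.

**Lemma 9 (Discounted response).** *Fix a mediator at an FOE, and write $s=s_k$ and $\delta=b(x^k)$. If $0\le\theta\le s/(2+s)$ and $\theta J_k/s\le(1-\theta)\epsilon$, then*
$$\Gamma_k\le s\Big(\frac{\|z\|^2}2+\frac\delta2-\theta\big(B+\tfrac\delta2\big)\Big).\tag{7}$$

**Proof.** Let $y$ be the Wardrop response for the modified latencies $a_ew+(1-\theta)b_e$. Put $u=y-x^k$, and let $\ell$ be the least modified route cost at $X+u$. The true cost of $y$ is $s\ell+\theta b(y)$.

Every route has true cost at least $\ell$, and every used route has true cost at most $\ell/(1-\theta)$. If $\ell\le J_k/s$, the response is therefore obedient, and
$$J_k\le s\ell+\theta b(y).$$
If $\ell>J_k/s$, this inequality is immediate.

Averaging modified costs over the optimum gives $\ell\le\gamma+\langle u,o\rangle-\theta B$. Comparing $y$ with $x^k$ at those costs gives $\langle X+u,u\rangle\le(1-\theta)(\delta-b(y))$. Hence
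$$\langle u,o\rangle=\langle u,z\rangle-\frac{\|u\|^2}2+\frac{\langle X+u,u\rangle}2\le\frac{\|z\|^2}2+\frac{1-\theta}2\big(\delta-b(y)\big).$$
Combining these inequalities gives (7), since the coefficient $\theta-s(1-\theta)/2$ of $b(y)$ is nonpositive. ∎

**Proof of Theorem 2(c).** We have $\gamma=\langle X,o\rangle+B=S_{\mathrm{SO}}+\|X\|^2/4-\|z\|^2$. By (6), the bound $S\le S_{\mathrm{SO}}+S/4$ follows from
$$\sum_k\Gamma_k\le\|z\|^2+b(X)/4.\tag{8}$$

Suppose (8) fails. Lemma 9 with $\theta=0$ gives $\Gamma_l\le s_l\|z\|^2/2+b(x^l)/4$ whenever $s_l\le1/2$. So exactly one mediator $k$ has share $s\in(1/2,3/4]$, and with $\delta=b(x^k)$ it satisfies
$$\Gamma_k>\frac{1+s}2\|z\|^2+\frac\delta4.\tag{9}$$
Comparing (9) with (7) at $\theta=0$ gives $\|z\|^2<\delta/4$. In particular, $\delta>0$. Summing (7) at $\theta=0$ then gives
$$S-\gamma\le\|z\|^2/2+3b(X)/8\le b(X)/2.$$
Together with (6), this yields
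$$B=\gamma-\langle X,o\rangle\ge\frac{\|X\|^2}2-\langle X,z\rangle+\frac\delta2.\tag{10}$$
Using $\langle X,z\rangle\le(\|X\|^2+\|z\|^2)/2$ in (10) gives $B\ge3\delta/8$. Using $\langle X,z\rangle\le\|X\|^2/4+\|z\|^2$ gives $B\ge\|X\|^2/4$.

Choose $\theta=\delta/(6B+3\delta)$. Then $\theta\le4/21<s/(2+s)$. To check the other hypothesis of Lemma 9, put $\chi=\Gamma_k/s$. By (2) and (9), $\epsilon\ge\chi\ge\|z\|^2+\delta/3$. Therefore
$$\begin{aligned}\frac{(6B+\delta)\chi}{\delta}&\ge2B+\frac\delta3+\frac{3\|X\|^2\|z\|^2}{2\delta}\\&\ge2B-\frac\delta2+2\|X\|\|z\|\\&\ge B+\frac{\|X\|^2}2+\langle X,z\rangle=\gamma.\end{aligned}$$
The second step applies the arithmetic–geometric mean inequality to $5\delta/6$ and the last term, and the third uses (10).

Thus $\theta\gamma\le(1-2\theta)\chi$, so $\theta J_k/s=\theta(\gamma+\chi)\le(1-\theta)\epsilon$. Lemma 9 now gives
$$\Gamma_k\le s\|z\|^2/2+s\delta/3\le s\|z\|^2/2+\delta/4,$$
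contradicting (9). ∎

**Proof of the second bound in Proposition 3.** Choose $k$ with the largest value $\ell=\ell_k$, so that $S\le\ell$. Put $v=X-x^k$ and $Y=v+y^k$. Lemma 7 and (6) give $\langle Y,y^k\rangle\le s_k\ell$ and $\|v\|^2\le\langle X,v\rangle\le(1-s_k)\ell$. Hence
$$\|Y\|^2=\langle Y,y^k\rangle+\langle Y,v\rangle\le s_k\ell+\|v\|^2+\|Y\|^2/4\le\ell+\|Y\|^2/4.$$
Thus $\|Y\|^2\le4\ell/3$. It follows that
$$\ell\le\langle Y,o\rangle+B\le S_{\mathrm{SO}}+\|Y\|^2/4\le S_{\mathrm{SO}}+\ell/3,$$
so $S\le\ell\le3S_{\mathrm{SO}}/2$. ∎

## C Constructions of Inefficient Equilibria

We specify routes as sets of edges. To realize them as paths, arrange the listed edges disjointly in a fixed order. Add zero-latency edges from $O$ to every tail, from every head to every later tail, and from every head to $D$.

### C.1 Proof of Theorem 4(a)

*Instance.* Put
$$\eta=d/K,\qquad t=\frac{\min\{1,\eta\}}{200},\qquad j=\lfloor d/100\rfloor,\qquad\epsilon=\frac{7t}{1-t},\qquad\omega=5+\epsilon.$$
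Choose a positive even integer $N$ with $tN$ an integer. There are three blocks of $6N$ edges. Latencies are $(6w)^d/N$ in the first two blocks and $\omega(6w)^j/N$ in the third.

A route has type $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ if it contains $\alpha_iN$ edges of block $i$. Include all routes of the five types
$$P=(\tfrac32,\tfrac12,1),\quad P'=(\tfrac12,\tfrac32,1),\quad Z=(6,1,0),\quad Z'=(1,6,0),\quad U=(1-t)(1,1,1).$$

*Obedience.* Half the mediators spread their flow uniformly over type $P$, and half over type $P'$. Every edge in the blocks has load $1/6$, so a route of type $\alpha$ costs $\alpha_1+\alpha_2+\omega\alpha_3$. Types $P$ and $P'$ cost $7+\epsilon$, and the other types cost $7$. The profile is obedient.

*Optimality.* By symmetry, consider a mediator using $P$, with share $s=1/K$. Let $\bar C_Z$ be the average cost of the routes of type $Z$. Holding rivals fixed, define
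$$\mathcal L(f)=\sum_rf_rC_r-\frac s4(\bar C_Z+\epsilon).$$
By (2), every obedient policy satisfies $\mathbb E\mathcal L\le\frac34J_k$, with equality at the proposed flow $f^0$. It suffices to show that $f^0$ minimizes $\mathcal L$.

Let $\delta_e$ be the change from $f^0$ in the mediator's load on $e$. Up to a constant,
$$\mathcal L=\sum_e(\xi_e+\delta_e)\,c_e(\tfrac16+\delta_e),$$
where $\xi_e$ equals $0$, $s/24$, and $s/6$ in the three blocks. Each $c_e$ is convex and nondecreasing, and $\xi_e\ge0$. Each summand is therefore at least its linearization at $\delta_e=0$. So it is enough to show that type $P$ has the smallest partial derivative at $f^0$.

For a route of type $\alpha$, this derivative is its cost plus $\eta(\alpha_2/4+j\omega\alpha_3/d)$. Since $\epsilon\le0.04\eta$ and $j\omega/d\le0.06$, the value for $P$ is at most $7+0.225\eta$. Every other type has $\alpha_2\ge0.995$, so its value is at least $7+0.248\eta$. The profile is an FOE.

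*Cost.* Spreading all demand uniformly over type $U$ multiplies every load in the blocks by $1-t$. Hence
$$S/S_{\mathrm{SO}}\ge(1-t)^{-(j+1)}\ge\exp(td/100).\qquad∎$$

### C.2 Proof of Theorem 4(b)

*Instance.* Write $K=2n$ and use total demand $4$, so that each mediator has mass $2/n$. Put
$$T=\lfloor(d/K)^{1/3}\rfloor-1,\qquad L=1+\frac3T,\qquad m=\frac d{n(T+3)}.$$
Then $T\ge7$. Also $m\ge2T^2$, because $T^2(T+3)\le(T+1)^3\le d/K$. Define
$$\pi=\frac{m+T+6}{T-2},\qquad\lambda=T+2-\frac\pi m,\qquad\eta=\frac1{(1+\lambda)m}.$$
The bound on $m$ gives
$$2T+2\le\pi\le m/2,\qquad0<\lambda<T+2,\qquad0<\eta<1.\tag{11}$$

Indices are taken modulo $T$. Edges $u_i,v_i$ have latency $c(w)=(w/L)^d$. Detour edges $\bar u_i,\bar v_i$ have latency $\bar c(w)=T-\eta+\eta(Tw)^d$. The routes are
$$P=\{u_1,\dots,u_T\},\qquad Q_i=\{u_i,u_{i+1},u_{i+2},v_i\},\qquad R_i=\{\bar u_i,u_{i+1},u_{i+2},v_i\},$$
together with their images $P',Q_i',R_i'$ under the exchange of $u$ and $v$. Set $\epsilon=T-1$.

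*Obedience.* Each of the first $n$ mediators sends $1/n$ on $P$ and $1/(nT)$ on every $R_i$. The others use $P'$ and the $R_i'$ in the same way. Every $u_i$ and $v_i$ has load $L$ and latency $1$. Every detour edge has load $1/T$ and latency $T$. Thus
$$C_P=T,\qquad C_{Q_i}=4,\qquad C_{R_i}=T+3,$$
and likewise for the primed routes. The profile is obedient, and the constraints for the pairs $(R_i,Q_i)$ hold with equality.

*A certificate of optimality.* By symmetry, consider one of the first $n$ mediators, with proposed flow $f^0$. Holding rivals fixed, define
$$\mathcal L(f)=\sum_rf_rC_r+\lambda\sum_if_{R_i}(C_{R_i}-C_{Q_i}-\epsilon).$$
Every obedient policy satisfies $\mathbb E\mathcal L\le J_k$, with equality at $f^0$. It again suffices to show that $f^0$ minimizes $\mathcal L$.

Write $x$ for the mediator's loads. The function $\mathcal L$ is a sum of edge terms. Edges $u_i$ and $\bar u_i$ contribute, respectively,
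$$(x_{u_i}-\lambda f_{R_i})\,c(X_{u_i})\qquad\text{and}\qquad f_{R_i}\big((1+\lambda)\bar c(X_{\bar u_i})-\lambda\epsilon\big).\tag{12}$$
Every other edge contributes the convex term $x_ec_e(X_e)$.

*First-order conditions.* At $f^0$, we have $\partial\mathcal L/\partial f_r=C_r+\sum_{e\in r}p_e$, where $p_e$ is the derivative of the edge latency times its coefficient in $\mathcal L$. Explicitly,
$$p_{u_i}=m(T+2-\lambda)=\pi,\qquad p_{v_i}=m,\qquad p_{\bar u_i}=\frac{(1+\lambda)\eta d}n=T+3,\qquad p_{\bar v_i}=0.$$
The partial derivatives are therefore as follows.

| Route | Derivative | Route | Derivative |
|---|---|---|---|
| $P$ | $T+T\pi$ | $P'$ | $T+Tm$ |
| $R_i$ | $2T+6+m+2\pi$ | $R_i'$ | $T+3+2m+\pi$ |
| $Q_i$ | $4+m+3\pi$ | $Q_i'$ | $4+3m+\pi$ |

The values for $P$ and $R_i$ are equal by the definition of $\pi$. By (11), the other four are at least as large. Hence $f^0$ minimizes the linearization of $\mathcal L$ at $f^0$.

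*Global minimality.* It remains to show that the sum of the two terms in (12) is at least its linearization. Let
$$H(t)=(1+t)^{d+1}-1-(d+1)t,\qquad t\ge-1.$$
This function is convex and nonnegative, with $H(0)=0$. Thus $H(\theta t)\le H(t)$ for $0\le\theta\le1$.

Fix $i$, and put
$$t=T(f_{R_i}-f^0_{R_i})\ge-1,\qquad\delta=x_{u_i}-x^0_{u_i},\qquad\zeta=\lambda t/T.$$
The first term in (12) is $(\xi+\delta-\zeta)c(L+\delta)$, where $\xi=(T+2-\lambda)/(nT)\ge0$. The part $\xi c(L+\delta)$ is convex. For the rest, note that $\zeta/L=\lambda t/(T+3)$ lies between $0$ and $t$. Monotonicity of $c$ gives
$$(\delta-\zeta)c(L+\delta)\ge\int_\zeta^\delta c(L+w)\,dw\ge\delta-\zeta-\frac{L\,H(\zeta/L)}{d+1}.$$
So the first term falls below its linearization by at most $LH(t)/(d+1)$.

Up to an affine function of $t$, the second term in (12) is
$$\frac{(1/n+t)(1+t)^d}{mT}=\frac{(1+t)^{d+1}+(n-1)\,t(1+t)^d}{mnT}.$$
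Since $t(1+t)^d\ge t$, it exceeds its linearization by at least $H(t)/(mnT)=LH(t)/d$. This covers the shortfall of the first term. Hence $f^0$ minimizes $\mathcal L$, and the profile is an FOE.

*Cost.* The edges $u_i,v_i$ alone give $S\ge2TL$. Sending $2/T$ on every $Q_i$ and $Q_i'$ places load $8/T$ on each of these edges and none on the detours. Thus $S_{\mathrm{SO}}\le2TL\,(8/(T+3))^{d+1}$. The claim follows from $T+3\ge(d/K)^{1/3}$. ∎

## D Proofs for the Growth Bounds

We use the notation of Appendix A, with $x^k$ and $X$ again random.

### D.1 A First-Order Inequality

Fix an FOE and a mediator, and write $f=f^{(k)}$ and $x=x^k$. Call $(r,q)$ *tight* if $\mathbb Ef_r>0$ and (1) holds with equality. For a tight pair, put $u_{rq}=f_r(\mathbf1_q-\mathbf1_r)$, where $\mathbf1_r$ is the edge indicator of route $r$.

**Lemma 10 (Obedient best responses).** *Let $\epsilon>0$. Let $p$ be the load vector of a flow $h\in\mathcal F_k$ that uses only routes with $\mathbb EC_r<\min_q\mathbb EC_q+\epsilon$. There are numbers $\lambda_{rq}\ge0$, indexed by tight pairs, such that*
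$$\nu=\sum\lambda_{rq}u_{rq},\qquad\Lambda=\sum\lambda_{rq}\mathbb Ef_r,\qquad\hat x=x-\nu$$
*satisfy*
$$J_k+\|\hat x\|^2+\epsilon\Lambda\le g(p)+\langle\hat x,p\rangle.\tag{13}$$

**Proof.** *Feasible directions.* Let $\mathcal U$ be the cone of vectors $u=\alpha_0(p-x)+\sum\alpha_{rq}u_{rq}$ with nonnegative coefficients. For small $t>0$, the loads $x+tu$ arise from the feasible random flow
$$f_r(t)=\Big(1-t\alpha_0-t\sum_q\alpha_{rq}\Big)f_r+t\alpha_0h_r+t\sum_{r'}\alpha_{r'r}f_{r'}.$$
Its obedience expression for a pair $(r,q)$ is a nonnegative combination of three kinds of terms, with costs evaluated at $X+tu$.

1. The term $\mathbb E[C_r-C_q-\epsilon]$ occurs when $h_r>0$. It is negative at $t=0$ by assumption.
2. The term $\mathbb E[f_{r'}(C_r-C_q-\epsilon)]$ occurs when $(r',r)$ is tight. At $t=0$, tightness and (1) bound it by $-\epsilon\mathbb Ef_{r'}<0$.
3. The term $\mathbb E[f_r(C_r-C_q-\epsilon)]$ occurs when $\mathbb Ef_r>0$. At $t=0$, it is negative unless $(r,q)$ is tight. For a tight pair, it is zero and has derivative $-\langle u_{rq},u\rangle$.

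Consequently, no $u\in\mathcal U$ makes both (3) and all the numbers $-\langle u_{rq},u\rangle$ negative.

*Multipliers.* The image of $\mathcal U$ under these finitely many linear forms is a convex cone that misses the open negative orthant. Separation gives nonnegative numbers $\lambda_0$ and $\lambda_{rq}$, not all zero, with
$$\lambda_0\big(g(u)+\langle x,u\rangle\big)\ge\langle\nu,u\rangle\qquad\text{for all }u\in\mathcal U.\tag{14}$$
Note that $\nu\in\mathcal U$ and $g(\nu)=-\epsilon\Lambda$.

Suppose $\lambda_0=0$. Then $\Lambda>0$, and (14) gives $\|\nu\|=0$. Almost surely, every edge with $\nu_e\ne0$ therefore has constant latency or has $X_e=0$. In the latter case, $f_r=0$ for every route containing $e$, and $\nu_e>0$.

So along $x+t\nu$, no route becomes cheaper, and no route with $f_r>0$ becomes more expensive. Terms of the third kind remain nonpositive, and the policy is obedient for small $t$. Its cost has derivative $-\epsilon\Lambda<0$, contradicting optimality.

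We may thus take $\lambda_0=1$. Substituting $u=p-x+\nu=p-\hat x$ in (14) gives (13). ∎

### D.2 Proof of Theorem 6

*A common estimate.* Suppose $J_k>2s_k\gamma$. By (2), $\epsilon>0$ and $\min_q\mathbb EC_q+\epsilon>2\gamma$. By Markov's inequality, at least half the optimal flow uses routes allowed in Lemma 10. Rescaling that part to mass $s_k$ gives loads $0\le p\le2s_ko$. Hence
$$J_k+\|\hat x\|^2+\epsilon\Lambda\le2s_k\gamma+2s_k\|\hat x\|\|o\|.\tag{15}$$
It follows that $J_k\le2s_k\gamma+s_k^2\|o\|^2$. This also holds when $J_k\le2s_k\gamma$, so
$$S\le2\gamma+\sigma\|o\|^2.$$

Put $N=\|X\|^2/d$. Since $wc_e'(w)\le dc_e(w)$, we have $N\le S$. For $T\ge3$, $1\le j\le d$, and $y,w\ge0$,
$$yw^j\le\frac j{dT}w^{j+1}+T^dy^{j+1},\qquad y^2w^{j-1}\le\frac{w^{j+1}}{T^2}+T^{d-1}y^{j+1}.$$
For the first inequality, distinguish whether $y\le jw/(dT)$, and use $(d/j)^j\le\exp(d-j)\le T^{d-j}$. For the second, distinguish whether $y\le w/T$.

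Apply these inequalities with $y=o_e$ and $w=X_e$. Constant latency terms contribute equally to $\gamma$ and $S_{\mathrm{SO}}$, and contribute nothing to $\|o\|^2$. With $W=\max\{N,T^{d+1}S_{\mathrm{SO}}\}$, we obtain
$$\gamma\le\frac{2W}T,\qquad\|o\|^2\le\frac{2dW}{T^2},\qquad S\le\Big(\frac4T+\frac{2\sigma d}{T^2}\Big)W.\tag{16}$$

*Randomized equilibria.* Take $T=4+\sqrt{2\sigma d}$. The factor in the last inequality of (16) is less than one. If $S>0$, then $W>S\ge N$, so $S<W=T^{d+1}S_{\mathrm{SO}}$.

*Deterministic equilibria.* Take $T=\max\{8,(9\sigma d)^{1/3}\}$. Suppose $N>T^{d+1}S_{\mathrm{SO}}$, so that $W=N>0$ and $\gamma\le N/4$.

Since $\sum_k\langle X,x^k\rangle=dN$, some mediator has $\langle X,x^k\rangle\ge s_kdN$. For this mediator, $J_k\ge s_kN>2s_k\gamma$, and (2) gives $\epsilon\ge3N/4$. Now (15) gives $\|\hat x\|^2+\epsilon\Lambda\le2s_k\|\hat x\|\|o\|$. Therefore
$$\|\hat x\|\le2s_k\|o\|,\qquad\Lambda\le\frac{s_k^2\|o\|^2}\epsilon\le\frac{8s_k\sigma d}{3T^2}.$$

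In a deterministic profile, the route $q$ in any tight pair is a cheapest route, so $C_q\le\gamma$. Thus
$$\langle X,\nu\rangle\le d\sum\lambda_{rq}f_rC_q\le d\Lambda\gamma.$$
Using $x^k=\hat x+\nu$ and (16), we reach the contradiction
$$s_kdN\le\|X\|\|\hat x\|+d\Lambda\gamma\le s_kdN\Big(\frac{2\sqrt2}T+\frac{16\sigma d}{3T^3}\Big)\le s_kdN\Big(\frac{\sqrt2}4+\frac{16}{27}\Big)<s_kdN.$$
Hence $W=T^{d+1}S_{\mathrm{SO}}$, and (16) gives $S\le(1/2+2T/9)W\le T^{d+2}S_{\mathrm{SO}}$.

*Lower bound.* Let $K$ be the least even integer with $K\ge1/\sigma$. Then $K\le3/\sigma$. If $\sigma d\ge1536$, Theorem 4(b) gives the stated bound. Otherwise that bound is less than one and holds trivially.

Finally, take $d$th roots in both bounds. Since $\operatorname{PoA}_{\det}\ge1$ and $(512d)^{1/d}$ is bounded, we obtain $\operatorname{PoA}_{\det}(d,\sigma)^{1/d}=\Theta((1+\sigma d)^{1/3})$. ∎

### D.3 Proof of Theorem 5

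Proposition 3 gives the upper bound. The two-edge example in Appendix B.2 gives $\ln\operatorname{PoA}(d,\sigma)\ge\ln\rho_d=\Theta(\ln(d+1))$. With $K$ as above, Theorem 4(a) gives
$$\ln\operatorname{PoA}(d,\sigma)\ge\frac{d\min\{1,\sigma d\}}{60000}.\tag{17}$$
If $\sigma d\le1536^2$, then $\min\{1,\sigma d\}\ge\ln(1+\sigma d)/15$. If $\sigma d>1536^2$, then Theorem 6 gives $\ln\operatorname{PoA}(d,\sigma)\ge(d/6)\ln(\sigma d)$. In both cases, $\ln\operatorname{PoA}(d,\sigma)=\Omega(d\ln(1+\sigma d))$. This proves the first assertion.

For the threshold, Theorem 2 gives $\operatorname{PoA}(d,\sigma)=\rho_d$ for $\sigma\le\sigma_d$, and $\sigma_d\sim(\ln d)/d^2$. At $\sigma=10^5\ln(d+1)/d^2$, we have $\sigma d\le1$ for large $d$, so (17) gives $\operatorname{PoA}(d,\sigma)>d+1\ge\rho_d$. Since $\operatorname{PoA}(d,\sigma)$ is nondecreasing in $\sigma$, the second assertion follows. ∎
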